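\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amssymb,amsmath,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Tan}{\mathrm{Tan}}
\newcommand{\adm}{\mathrm{Adm}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\disp}[2]{\tilde{t}_{#1}^{\,#2}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
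\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\title{Viscosity solutions for Wasserstein controlled gradient flows under McCann's condition: existence via approximate feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the existence theorem of Conforti, Kraaij, Tamanini and Tonon for the Hamilton--Jacobi equation of a controlled Wasserstein gradient flow, and we correct its statement. Suppose that the energy satisfies McCann's condition and that the reward is bounded and $W_p$-continuous for some $1\le p<2$. We prove that the value function itself is a viscosity solution on the closure of the domain of the energy. It coincides with its upper and lower $W_p$-relaxations if these are taken along sequences with bounded second moments, or if the interaction potential grows at most quadratically. Some restriction is necessary: for every such $p$ we exhibit convex potentials for which the unrestricted upper relaxation is not a subsolution. Each viscosity inequality is read off along one controlled curve, without compactness or the construction of optimizers.
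\end{abstract}

\tableofcontents

\section{Introduction}

Let $\cE$ be a functional on the Wasserstein space $\cP_2(\R^d)$ that is the sum of an internal, a potential and an interaction energy and satisfies McCann's condition. Write $w(\mu)$ for its Wasserstein gradient. Given $\lambda>0$ and a reward $h$, we consider the problem
\[
\sup\int_0^\infty e^{-t/\lambda}\Big(\lambda^{-1}h(\mu_t)-\frac12\|u_t\|_{L^2(\mu_t)}^2\Big)\dd t
\qquad\text{subject to}\quad \partial_t\mu_t+\nabla\cdot\big((u_t-w(\mu_t))\mu_t\big)=0.
\]
Its value $\Phi$, as a function of $\mu_0$, formally solves
\begin{equation}\label{eq:HJ}
f-\lambda Hf=h,\qquad Hf=-\ip{w}{\operatorname{grad}f}+\tfrac12\|\operatorname{grad}f\|^2.
\end{equation}
Conforti, Kraaij and Tonon \cite{CKT21,CKT23} defined viscosity solutions of \eqref{eq:HJ} through an upper and a lower bound for $H$, and proved comparison principles. With Tamanini they then addressed existence. Their main result, \cite[Theorem 2.7]{CKTT}, states that if $h$ is bounded and $W_p$-continuous for some $p<2$, then the upper and lower $W_p$-relaxations $\Phi^*,\Phi_*$ of $\Phi$ are a subsolution and a supersolution. All our references and comments concern the arXiv version of \cite{CKTT}.

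\paragraph{The choice of topology} That theorem cannot be proved exactly as printed, because it is false for some interaction potentials of superquadratic growth (Proposition \ref{prop:counter}). The proofs of \cite[Propositions 4.3(b) and 5.1(b)]{CKTT} use, without justification, the identities
\begin{equation}\label{eq:supsup}
\sup(\Phi^*-F)=\sup(\Phi-F),\qquad \inf(\Phi_*+F)=\inf(\Phi+F)
\end{equation}
for test functions $F$ built from $W_2^2$. They would be immediate if $F$ were $W_p$-continuous, but $F$ is only $W_p$-lower semicontinuous. In our example a small and distant mass, negligible for $W_p$, drags all the remaining mass away.

\paragraph{Literature review} The only earlier proof we know in this generality is that of \cite{CKTT}. It moves almost optimizers of $\Phi-F$ along suitable curves to bound their energy, extracts a weak limit, upgrades the convergence, and passes to the limit in short-time averages of each term of the Hamiltonian. We keep two of its ingredients: the controlled evolution variational inequality (EVI), which we reprove, and the use of perturbed gradient flows as admissible curves.

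Feng and Kurtz \cite[Lemma 7.8 and Theorem 8.27]{FK06} obtain viscosity inequalities along sequences from a control representation. For supersolutions they assume that there are curves attaining equality in Young's inequality \cite[Condition 8.11]{FK06}. So do Della Corte and Kraaij \cite{DK24}, who work on finite-dimensional manifolds. Our argument is in this tradition, and we construct approximate versions of such curves. Steering one trajectory towards another is the extremal shift of Krasovskii and Subbotin \cite{KS88}, used for measures in \cite{Ave18}. We also use the partial transport problem of Caffarelli and McCann \cite{CM10}, and Figalli's device of placing the untransported mass on the diagonal \cite{Fig10}.

\paragraph{Our contribution} The definition of viscosity solution only asks for almost optimizers, so we do not construct optimizers. A fact about functions of one real variable (Lemma \ref{lem:calculus}) finds the required point on a single controlled curve. For the subsolution property this curve is almost optimal. For the supersolution property it approximately follows a feedback. This gives both properties for the $W_2$-relaxations, for every bounded continuous $h$. Granting \eqref{eq:supsup}, it replaces the whole proof in \cite{CKTT}.

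We then supply the missing step \eqref{eq:supsup}. The same feedback lemma shows that, for $h\in C_b(\cP_p(\R^d))$, the function $\Phi$ is $W_p$-continuous on $W_2$-bounded sets, and everywhere if the interaction potential grows at most quadratically. In these cases the relaxations equal $\Phi$. Apart from standard facts from \cite{AGS}, listed below, the paper is self-contained.

\paragraph{Organization} Section \ref{sec:setting} fixes the conventions and states the results. Section \ref{sec:prelim} contains the tools for Sections \ref{sec:sub} and \ref{sec:super}, which prove the two viscosity inequalities. Section \ref{sec:cont} treats continuity. The appendix contains the moment estimate for potentials of quadratic growth and the counterexample.

\section{Setting, assumptions and main results}\label{sec:setting}

\textbf{Frequently used notation.} Topological notions refer to $W_2$ unless we say otherwise. We set $M_q(\mu)=\int|x|^q\dd\mu$ and identify absolutely continuous measures with their densities. Norms and inner products of vector fields at $\mu$ are those of $L^2(\mu)$. The space $\Tan_\mu$ is the closure of $\{\nabla\psi:\psi\in C_c^\infty(\R^d)\}$ in $L^2(\mu)$. The constant $C$ may change from line to line.

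\subsection{Setting and assumptions}

The energy is
\[
\cE(\mu)=\int U(\mu)\,\dd x+\int V\dd\mu+\cW(\mu),\qquad \cW(\mu)=\frac12\iint W(x-y)\,\dd\mu(x)\dd\mu(y),
\]
if $\mu\in\cP_2(\R^d)$ is absolutely continuous, and $+\infty$ otherwise. The following is in force throughout.

\begin{assumption}[McCann's condition]\label{ass}
Call a function $f$ \emph{doubling} if $f(x+y)\le C(1+f(x)+f(y))$.
\begin{enumerate}[(a)]
\item $U:[0,\infty)\to\R$ is convex, differentiable, superlinear and doubling, with $U(0)=0$. The map $s\mapsto s^dU(s^{-d})$ is convex and non-increasing, and $\liminf_{s\downarrow0}U(s)/s^\alpha>-\infty$ for some $\alpha>d/(d+2)$.
\item $V:\R^d\to(-\infty,\infty]$ is lower semicontinuous and $\kappa_V$-convex, with $\kappa_V\in\R$. The interior $\Omega$ of $\{V<\infty\}$ is nonempty.
\item $W\in C^1(\R^d)$ is nonnegative, even, doubling and $\kappa_W$-convex, with $\kappa_W\in\R$.
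\end{enumerate}
\end{assumption}

Fix any $\kappa$ for which $\cE$ is geodesically $\kappa$-convex, for instance $\kappa_V+\min\{\kappa_W,0\}$. Let $\cD(\cE)=\{\cE<\infty\}$, and let $\cD(\cI)\subset\cD(\cE)$ be the set where the metric slope of $\cE$ is finite. The state space is $X=\overline{\cD(\cE)}$, which is all of $\cP_2(\R^d)$ when $V$ is finite. We use the following facts from \cite{AGS}.

\begin{enumerate}[label=(G\arabic*)]
\item\label{G1} If $\mu$ is absolutely continuous, the optimal plan from $\mu$ to $\nu$ is unique and is induced by a map $\id+\disp\mu\nu$, with $\disp\mu\nu\in\Tan_\mu$. Narrow limits of optimal plans with $W_2$-convergent marginals are optimal. (Theorem 6.2.4, Propositions 7.1.3 and 8.5.2.)

\item\label{G2} An absolutely continuous curve $(\mu_t)$ has a velocity $v_t\in\Tan_{\mu_t}$, which solves $\partial_t\mu_t+\nabla\cdot(v_t\mu_t)=0$ and whose norm is the metric speed. For every $\rho$ and a.e.\ $t$,
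\[
W_2\big(\mu_{t+s},(\id+sv_t)_\#\mu_t\big)=o(s),\qquad \frac{\dd}{\dd t}\frac12W_2^2(\mu_t,\rho)=-\ip{v_t}{\disp{\mu_t}\rho},
\]
the latter provided $\mu_t$ has a density. (Theorems 8.3.1 and 8.4.7, Proposition 8.4.6.)

\item\label{G3} $\cE$ is proper and lower semicontinuous, and $\cE\ge\cW-C(1+M_2)$. Put $P(r)=rU'(r)-U(r)$. A measure $\mu\in\cD(\cE)$ lies in $\cD(\cI)$ if and only if $P(\mu)\in W^{1,1}_{\rm loc}(\Omega)$ and $\nabla P(\mu)+\mu\nabla V+\mu\,\nabla W*\mu=\mu\,w(\mu)$ for some $w(\mu)\in L^2(\mu)$. Then $w(\mu)\in\Tan_\mu$ is the minimal subgradient, and
\begin{equation}\label{eq:tangent}
\ip{w(\mu)}{\disp\mu\nu}\le\cE(\nu)-\cE(\mu)-\frac\kappa2W_2^2(\mu,\nu)\qquad\text{for all }\nu.
\end{equation}
(Sections 9.3 and 10.1.1, Theorem 10.4.13.)

\item\label{G4} For $\psi\in C_c^\infty(\R^d)$, the functional $\cE_\psi(\mu)=\cE(\mu)-\int\psi\,\dd\mu$ has a gradient flow from every $\mu_0\in X$. It is continuous on $[0,\infty)$. On $(0,\infty)$ it is locally Lipschitz with values in $\cD(\cI)$. Its velocity is $v_t=\nabla\psi-w(\mu_t)$, and $\cE_\psi(\mu_t)+\int_0^t\|v_s\|^2\dd s=\cE_\psi(\mu_0)$ if $\mu_0\in\cD(\cE)$. (Theorems 11.1.3 and 11.2.1.)
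\end{enumerate}

In \cite{AGS} the potential $W$ is convex. If $\kappa_W<0$, add $\frac12|\kappa_W||x|^2$ to $W$ and subtract it from $V$. Then $\cE$ is the new energy plus $\frac12|\kappa_W|\,|\int x\,\dd\mu|^2$. This term is differentiable and is convex along every interpolation by a plan, so the facts above still apply.

\subsection{The candidate solution}

\begin{definition}
A pair $(\mu_t,u_t)_{t\in[0,T]}$ belongs to $\adm_T$ if:
\begin{itemize}
\item $\mu_\cdot$ is continuous with values in $X$, and locally $AC^2$ outside a finite set of times;
\item for a.e.\ $t$ we have $\mu_t\in\cD(\cI)$, and the velocity of $\mu_\cdot$ is $u_t-w(\mu_t)$;
\item $\int_0^T\|u_t\|^2\dd t<\infty$.
\end{itemize}
It belongs to $\adm_\infty$ if it is in $\adm_T$ for every $T$ and $\int_0^\infty e^{-t/\lambda}\|u_t\|^2\dd t<\infty$. For $h\in C_b(X)$ we set
\[
\cA_T(\mu_\cdot,u_\cdot)=\int_0^Te^{-t/\lambda}\Big(\lambda^{-1}h(\mu_t)-\frac12\|u_t\|^2\Big)\dd t,\qquad
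\Phi(\mu)=\sup_{\adm_\infty,\ \mu_0=\mu}\cA_\infty.
\]
\end{definition}

Admissibility is preserved by time shifts and concatenation. By \ref{G4}, the constant control $\nabla\psi$ is available from every point of $X$. Taking $\psi=0$ shows that $|\Phi|\le\|h\|_\infty$.

\begin{remark}[Conventions]\label{rem:conv}
The arguments of \cite{CKTT} rely on \eqref{eq:tangent} for the drift, and on the admissibility of every gradient flow. We have read its definitions so that both hold.
\begin{enumerate}[(i)]
\item There the factor $\frac12$ stands in front of $\Delta P$ and not in front of $\cW$. We have matched the constants so that the drift is $-w$. Assumption \ref{ass} is invariant under multiplying $U$ or $W$ by a positive number. We also read the exponent $-\alpha$ printed in its part (a) as $\alpha$.
\item The value $\kappa=\kappa_V+\kappa_W$ used there is allowed here when $\kappa_W\le0$. For $\kappa_W>0$ it need not be a modulus of convexity, since $\cW$ is translation invariant.
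\item No controlled curve starts outside $X$, so the equation is posed on $X$.
\item The condition $\mu_t\in\cD(\cI)$ is how the state equation is read in the proof of \cite[Proposition 3.4]{CKTT}. We allow exceptional times because a flow starting at infinite energy is not $AC^2$ up to time $0$. This does not change $\Phi$ on $\cD(\cE)$; see Remark \ref{rem:class}.
\end{enumerate}
\end{remark}

\subsection{The upper and lower Hamiltonian}

Let $a>0$ and $\rho_0,\dots,\rho_k\in\cD(\cI)$, and let $\varphi\in C^\infty([0,\infty)^k)$ satisfy $\partial_i\varphi>0$ for all $i$. Put $d_i=W_2(\cdot,\rho_i)$, $c_0=a$, and $c_i=\partial_i\varphi(\frac12d_1^2,\dots,\frac12d_k^2)$ for $i\ge1$. Define on $X$ the functions
\begin{gather*}
F=\frac a2d_0^2+\varphi\Big(\frac12d_1^2,\dots,\frac12d_k^2\Big),\qquad
b=\sum_{i=0}^kc_i\Big(\cE(\rho_i)-\cE-\frac\kappa2d_i^2\Big),\\
A=ad_0,\qquad B=\sum_{i=1}^kc_id_i,\qquad
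g^\dagger=b+\frac12(A+B)^2,\qquad g^\ddagger=-b+\frac12A^2-AB-\frac12B^2.
\end{gather*}
The operators $H_\dagger$ and $H_\ddagger$ of \cite[Definition 2.5]{CKTT} consist of all pairs $(F,g^\dagger)$ and all pairs $(-F,g^\ddagger)$, respectively.

\subsection{Main results}

\begin{definition}[{\cite[Definition 2.6]{CKTT}}]
A bounded upper semicontinuous $\Psi:X\to\R$ is a \emph{subsolution} if for each $(F,g^\dagger)\in H_\dagger$ there is a sequence $(\pi_n)$ with
\[
(\Psi-F)(\pi_n)\to\sup(\Psi-F),\qquad \limsup_n\,(\Psi-\lambda g^\dagger-h)(\pi_n)\le0.
\]
A bounded lower semicontinuous $\Psi$ is a \emph{supersolution} if for each $(-F,g^\ddagger)\in H_\ddagger$ there is a sequence $(\pi_n)$ with
\[
(\Psi+F)(\pi_n)\to\inf(\Psi+F),\qquad \liminf_n\,(\Psi-\lambda g^\ddagger-h)(\pi_n)\ge0.
\]
A \emph{viscosity solution} is a function with both properties.
\end{definition}

\begin{theorem}\label{thm:main}
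Let Assumption \ref{ass} hold, and let $\lambda>0$, $1\le p<2$ and $h\in C_b(\cP_p(\R^d))$. Then $\Phi$ is a viscosity solution on $X$.

Let $\Phi^*$ and $\Phi_*$ be the upper and lower relaxations of $\Phi$ along $W_p$-convergent sequences in $X$ with bounded second moments. Then $\Phi^*=\Phi_*=\Phi$. In particular, $\Phi^*$ is a subsolution and $\Phi_*$ is a supersolution. If
\begin{equation}\label{eq:Q}\tag{Q}
W(x)\le C(1+|x|^2),
\end{equation}
the same holds for the relaxations along all $W_p$-convergent sequences in $X$.
\end{theorem}

\begin{proposition}\label{prop:counter}
Let $1\le p<2$ and $d=3$. There are finite convex $U,V,W$ satisfying Assumption \ref{ass}, and a bounded narrowly continuous $h$, such that the upper relaxation of $\Phi$ along all $W_p$-convergent sequences is not a subsolution.
\end{proposition}

We do not claim that \eqref{eq:Q} is necessary. Replacing $\cE,\kappa,h,\Phi,F$ by their multiples by $\lambda$, and $t$ by $t/\lambda$, reduces everything to $\lambda=1$. We assume this from now on.

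\section{Preliminary results}\label{sec:prelim}

The functions of time that we differentiate are continuous, and locally absolutely continuous outside a finite set. We call such functions \emph{regular}. An integrable a.e.\ upper bound on the derivative of a regular function can be integrated as usual.

\subsection{Dynamic programming}

\begin{lemma}\label{lem:DPP}
Let $(\mu_\cdot,u_\cdot)$ be admissible, and let $J$ solve $J'=J-h(\mu_t)+\frac12\|u_t\|^2$.
\begin{enumerate}[(a)]
\item If the pair is in $\adm_\infty$ and $J(0)=\cA_\infty(\mu_\cdot,u_\cdot)$, then $J(t)\le\Phi(\mu_t)$.
\item If $J(0)=\Phi(\mu_0)$, then $J(t)\ge\Phi(\mu_t)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $J(0)=\cA_t+e^{-t}J(t)$. In case (a), $J(t)$ is therefore the payoff of the pair shifted by $t$. For (b), concatenation at time $t$ gives $\Phi(\mu_0)\ge\cA_t+e^{-t}\Phi(\mu_t)$.
\end{proof}

\begin{lemma}\label{lem:calculus}
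If $y:[0,1]\to[0,\infty)$ is regular and $y(0)<\delta$, then the set $\{y<\delta,\ y'>-\delta\}$ has positive measure.
\end{lemma}

\begin{proof}
Otherwise $y(t)\le y(0)-\delta t$ until $y$ first reaches $\delta$. So $y$ never reaches $\delta$, and $y(1)<0$.
\end{proof}

\subsection{The controlled EVI}

Let $(\mu_\cdot,u_\cdot)$ be admissible and $\rho\in\cD(\cE)$. Inserting $v_t=u_t-w(\mu_t)$ in \ref{G2} and using \eqref{eq:tangent}, we obtain the controlled EVI of \cite{CKTT}: for a.e.\ $t$,
\begin{equation}\label{eq:EVI}
\frac{\dd}{\dd t}\frac12W_2^2(\mu_t,\rho)\le\cE(\rho)-\cE(\mu_t)-\frac\kappa2W_2^2(\mu_t,\rho)-\ip{u_t}{\disp{\mu_t}\rho}.
\end{equation}
Take $\rho=\rho_i$, multiply by $c_i>0$ and sum. Since $\|\disp{\mu_t}{\rho_i}\|=d_i(\mu_t)$, this gives
\begin{equation}\label{eq:F}
\frac{\dd}{\dd t}F(\mu_t)\le b(\mu_t)-\ip{u_t}{a\disp{\mu_t}{\rho_0}}+B(\mu_t)\|u_t\|.
\end{equation}
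For fixed $\rho$, the lower bound in \ref{G3} also turns \eqref{eq:EVI} into
\begin{equation}\label{eq:growth}
\frac{\dd}{\dd t}\frac12W_2^2(\mu_t,\rho)+\cW(\mu_t)\le C\big(1+W_2^2(\mu_t,\rho)\big)+\frac12\|u_t\|^2.
\end{equation}

\subsection{Approximate feedback}

Let $Z=[0,T]\times\cD(\cE)$, with the distance $|t-s|+W_2(\mu,\nu)$. A \emph{feedback} is a family of fields $\xi(t,\nu)\in\Tan_\nu$, $(t,\nu)\in Z$, with two properties:
\begin{itemize}
\item $\|\xi(t,\nu)\|^2\le C(1+M_2(\nu))$;
\item $\|\xi\|$ and $\ip{\nabla\psi}\xi$ are continuous on $Z$ for each $\psi\in C_c^\infty(\R^d)$.
\end{itemize}
For example, $\xi(\nu)=a\disp\nu\rho$ is a feedback. Its norm is $aW_2(\nu,\rho)$, and $\ip{\nabla\psi}\xi$ is the integral of $a\ip{\nabla\psi(x)}{y-x}$ against the optimal plan. This plan is narrowly continuous in $\nu$ by \ref{G1}, it has locally bounded second moments, and the integrand grows linearly.

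\begin{lemma}\label{lem:feedback}
For every feedback $\xi$, every $\nu_0\in X$ and every $\eta>0$, there is $(\nu_\cdot,u_\cdot)\in\adm_T$ starting at $\nu_0$ such that
\[
\int_0^T\|u_t-\xi(t,\nu_t)\|^2\dd t\le\eta.
\]
\end{lemma}

\begin{proof}
Use $u=0$ up to a time $t_1\in(0,T)$ so small that $[0,t_1]$ contributes at most $\eta/2$. Then $z_1=(t_1,\nu_{t_1})\in Z$.

For $z\in Z$, let $r(z)$ be the supremum of the radii $r\le1$ such that a single $\psi\in C_c^\infty(\R^d)$ satisfies $\|\nabla\psi-\xi\|^2\le\eta/(2T)$ on the ball of radius $r$ about $z$ in $Z$. The function $r$ is $1$-Lipschitz. It is positive, because $\xi(z)$ is tangent and $\|\nabla\psi-\xi\|$ is continuous.

Given $z_j=(t_j,\nu_{t_j})$, choose such a $\psi$ for the radius $r(z_j)/2$. Use the control $\nabla\psi$ until $(t,\nu_t)$ is at distance $r(z_j)/2$ from $z_j$, or until $t=T$. Call the endpoint $z_{j+1}$. It suffices to show that $T$ is reached in finitely many steps.

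Suppose not, and let $\tau=\lim t_j$. On $[t_1,\tau)$ we have $\|u_t\|^2\le C(1+M_2(\nu_t))$, so \eqref{eq:growth} and Gr\"onwall's lemma bound both $M_2(\nu_t)$ and $\|u_t\|$. Summing the energy identities of \ref{G4} gives
\[
\cE(\nu_t)-\cE(\nu_{t_1})=\int_{t_1}^t\big(\ip{u_s}{v_s}-\|v_s\|^2\big)\dd s\le C-\frac12\int_{t_1}^t\|v_s\|^2\dd s.
\]
Thus $\cE(\nu_t)$ is bounded above. As $\cE$ is bounded below on bounded sets, the curve also has finite length. Hence $z_j$ converges, and its limit $z$ lies in $Z$ by lower semicontinuity. But then $r(z)=\lim r(z_j)=2\lim\operatorname{dist}(z_j,z_{j+1})=0$, a contradiction.
\end{proof}

\section{The subsolution property}\label{sec:sub}

\begin{proposition}\label{prop:sub}
Let $h\in C_b(X)$. Let $\Psi\ge\Phi$ be bounded and upper semicontinuous, with $\sup(\Psi-F)=\sup(\Phi-F)$ for every test function $F$. Then $\Psi$ is a subsolution.
\end{proposition}

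\begin{proof}
The number $S=\sup(\Phi-F)$ is finite, since $F$ is bounded below. Given $\delta>0$, choose a pair in $\adm_\infty$ with $\cA_\infty(\mu_\cdot,u_\cdot)-F(\mu_0)>S-\delta$. With $J$ as in Lemma \ref{lem:DPP}(a), put
\[
y(t)=S+F(\mu_t)-J(t)=\big[S-(\Psi-F)(\mu_t)\big]+\big[\Psi(\mu_t)-J(t)\big].
\]
Both brackets are nonnegative, and $y(0)<\delta$. By \eqref{eq:F} and Young's inequality, with all functions evaluated at $\mu_t$,
\[
y'\le b+(A+B)\|u_t\|-\tfrac12\|u_t\|^2+h-J\le g^\dagger+h-J\qquad\text{a.e.}
\]
By Lemma \ref{lem:calculus}, this holds at some $t$ with $y(t)<\delta$ and $y'(t)>-\delta$. There both brackets are less than $\delta$, so
\[
(\Psi-F)(\mu_t)>S-\delta,\qquad(\Psi-g^\dagger-h)(\mu_t)<2\delta.
\]
Taking $\delta=1/n$ gives the required sequence.
\end{proof}

\section{The supersolution property}\label{sec:super}

\begin{proposition}\label{prop:super}
Let $h\in C_b(X)$. Let $\Psi\le\Phi$ be bounded and lower semicontinuous, with $\inf(\Psi+F)=\inf(\Phi+F)$ for every test function $F$. Then $\Psi$ is a supersolution.
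\end{proposition}

\begin{proof}
Let $I=\inf(\Phi+F)$ and $\delta>0$. Choose $\mu_0$ with $(\Phi+F)(\mu_0)<I+\delta/2$. Lemma \ref{lem:feedback}, applied to $\xi(\mu)=a\disp\mu{\rho_0}$, gives a pair in $\adm_1$ starting at $\mu_0$ for which $\err_t=\|u_t-\xi(\mu_t)\|^2$ has integral at most $\delta/2$. Since $\|\xi\|=A$,
\[
\ip{u_t}\xi=\tfrac12\|u_t\|^2+\tfrac12A^2-\tfrac12\err_t,\qquad
B\|u_t\|\le AB+B\sqrt{\err_t}\le AB+\tfrac12B^2+\tfrac12\err_t.
\]
So \eqref{eq:F} yields $\frac{\dd}{\dd t}F(\mu_t)\le-g^\ddagger-\frac12\|u_t\|^2+\err_t$. With $J$ as in Lemma \ref{lem:DPP}(b), put
\[
y(t)=\big[(\Psi+F)(\mu_t)-I\big]+\big[J(t)-\Psi(\mu_t)\big]+\int_t^1\err_s\,\dd s.
\]
All three terms are nonnegative, and $y(0)<\delta$. As $\Psi$ cancels, $y$ is regular and $y'\le J-g^\ddagger-h$ a.e. Lemma \ref{lem:calculus} now gives a time $t$ at which
\[
(\Psi+F)(\mu_t)<I+\delta,\qquad(\Psi-g^\ddagger-h)(\mu_t)>-2\delta.\qedhere
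\]
\end{proof}

Since $F$ is $W_2$-continuous, Propositions \ref{prop:sub} and \ref{prop:super} apply at once to the upper and lower $W_2$-relaxations of $\Phi$.

\section{Continuity of the value function}\label{sec:cont}

To compare $\Phi$ at two points, we take an almost optimal curve from one of them and pursue it from the other. The points may be close in $W_p$ and far apart in $W_2$, so the pursuer ignores a small part of the mass.

For $0<\eps<1$, let $D_\eps^2(\mu,\nu)$ be the minimum of $\int|x-y|^2\dd\theta$ over nonnegative measures $\theta$ of mass $1-\eps$ with marginals $\theta^1\le\mu$ and $\theta^2\le\nu$. Given a minimizer $\theta$, put
\[
\alpha=\mu-\theta^1,\qquad\beta=\nu-\theta^2,\qquad\mu'=\theta^2+\alpha,\qquad\nu'=\theta^1+\beta.
\]
Gluing $\theta$ to the corresponding part of an optimal plan shows that $D_\eps$ is $1$-Lipschitz for $W_2$ in each variable. Moreover,
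\begin{equation}\label{eq:D}
D_\eps\le W_1/\eps,\qquad W_p\le D_\eps+M_p(\alpha)^{1/p}+M_p(\beta)^{1/p}.
\end{equation}
For the first bound, discard from a $W_1$-optimal plan the mass $\eps$ that travels farthest, and use Markov's inequality. For the second, complete $\theta$ by any coupling of $\alpha$ and $\beta$.

\begin{lemma}\label{lem:exchange}
Let $\mu\in X$ and $\nu\in\cD(\cE)$.
\begin{enumerate}[(a)]
\item The plans $\theta+(\id,\id)_\#\alpha$ from $\mu$ to $\mu'$ and $\theta+(\id,\id)_\#\beta$ from $\nu'$ to $\nu$ are optimal.
\item The field $\zeta(\mu,\nu)=\disp\nu{\nu'}$ does not depend on the choice of $\theta$ and has norm $D_\eps(\mu,\nu)$. For $\psi\in C_c^\infty(\R^d)$, the function $\ip{\nabla\psi}\zeta$ is continuous on $X\times\cD(\cE)$.
\item If also $\mu\in\cD(\cE)$, then
\[
\cE(\mu')+\cE(\nu')-\cE(\mu)-\cE(\nu)=R:=\iint\big[W(z-y)-W(z-x)\big]\dd\theta(x,y)\,\dd(\alpha-\beta)(z).
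\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Both $\mu'$ and $\nu$ dominate $\theta^2$, so $D_\eps(\mu',\nu)=0$. By the Lipschitz property, $W_2^2(\mu,\mu')\ge D_\eps^2(\mu,\nu)$, which is the cost of the first plan. The second plan is treated symmetrically.

(b) If two minimizers gave different maps, their average would give an optimal plan that is not induced by a map from $\nu$, contrary to \ref{G1}. Next, $\ip{\nabla\psi}\zeta=\int\ip{\nabla\psi(y)}{x-y}\dd\theta$. Along a convergent sequence of pairs $(\mu,\nu)$ the minimizers have bounded second moments, and their narrow limit points are minimizers because $D_\eps$ is continuous. The integrand grows linearly, so the integrals converge.

(c) Both marginals of the first plan in (a) have densities, so this plan is carried by the graph of an injective map. That map is the identity $\alpha$-a.e. Hence no mass enters or leaves any subset of $\{\alpha>0\}$, and $\theta^1=\theta^2$ a.e.\ on this set. The same holds on $\{\beta>0\}$.

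At a.e.\ point, then, either $\theta^1=\theta^2$ or $\alpha=\beta=0$. Accordingly the pair of densities $(\mu',\nu')$ equals $(\mu,\nu)$ or $(\nu,\mu)$, and the internal energies cancel. The potential energies cancel since $\mu'+\nu'=\mu+\nu$. Expanding the quadratic form $\cW$ leaves $R$.

To see that all its terms are finite, put $G(x)=1+|x|^2+W(x)$. Integrating $W(x)\le C(1+W(x-y)+W(y))$ over all $x$, and over $y$ in a centred ball of $\mu$-measure at least $\frac12$, gives
\begin{equation}\label{eq:G}
\int G\,\dd\mu\le C(1+\cW(\mu)),
\end{equation}
with $C$ uniform on $W_2$-bounded sets. By doubling, $W(x-y)$ is then integrable for $(\mu+\nu)^{\otimes2}$.
\end{proof}

\begin{lemma}
For admissible pairs $(\mu_\cdot,u_\cdot)$ and $(\nu_\cdot,\hat u_\cdot)$, the function $D(t)=D_\eps(\mu_t,\nu_t)$ is regular. For a.e.\ $t$, with $R_t$ computed from any minimizer at time $t$,
\begin{equation}\label{eq:two}
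\frac{\dd}{\dd t}\frac12D^2\le R_t-\kappa D^2+\|u_t\|D-\ip{\hat u_t}{\zeta(\mu_t,\nu_t)}.
\end{equation}
\end{lemma}

\begin{proof}
Regularity follows from the Lipschitz property. Let $v,\hat v$ be the two velocities. Moving $\theta$ along them and using \ref{G2}, we get
\[
D(t+s)\le\big\|x-y+s\big(v_t(x)-\hat v_t(y)\big)\big\|_{L^2(\theta)}+o(s).
\]
Therefore, by Lemma \ref{lem:exchange}(a),
\[
\frac{\dd}{\dd t}\frac12D^2\le\int\ip{v_t(x)-\hat v_t(y)}{x-y}\dd\theta=-\ip{v_t}{\disp{\mu_t}{\mu_t'}}-\ip{\hat v_t}{\disp{\nu_t}{\nu_t'}}.
\]
Apply \eqref{eq:tangent} to both terms and use Lemma \ref{lem:exchange}(c).
\end{proof}

In the rest of this section, $K\subset X$ is a set of one of two kinds:
\begin{enumerate}[label=(K\arabic*)]
\item\label{K1} $K$ has bounded second moments;
\item\label{K2} $K$ has uniformly integrable $p$-th moments, and \eqref{eq:Q} holds.
\end{enumerate}

\begin{lemma}\label{lem:uniform}
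Fix $T,L>0$. Consider all pairs in $\adm_\tau$, $\tau\le T$, with $\mu_0\in K$ and $\int_0^\tau\|u_t\|^2\dd t\le L$.
\begin{enumerate}[(a)]
\item The set $K'$ of states they visit has uniformly integrable $p$-th moments.
\item For any two of them, $|R_t|$ is bounded a.e.\ by a function whose integral is at most $\omega(\eps)$. Here $\omega$ does not depend on the pairs, and $\omega(\eps)\to0$ as $\eps\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
We treat \ref{K1} here and \ref{K2} in Appendix \ref{app:Q}. By \eqref{eq:growth}, Gr\"onwall's lemma and \eqref{eq:G}, both $M_2(\mu_t)$ and $\int_0^\tau\!\int G\,\dd\mu_t\dd t$ are uniformly bounded. The first bound gives (a).

For an integer $N\ge1$, semiconvexity and repeated doubling give
\[
W(z+x)-W(z)\le\frac1NW(z+Nx)+\frac{N|\kappa_W|}2|x|^2\le\frac CNG(z)+C_NG(x).
\]
Also $W(z)-W(z+x)\le W(z-x)-W(z)+|\kappa_W||x|^2$, so a bound of the same form holds for $|W(z+x)-W(z)|$. As $\alpha$ and $\beta$ have mass $\eps$, we obtain
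\[
|R_t|\le C\big(N^{-1}+C_N\eps\big)\int G\,\dd(\mu_t+\nu_t).
\]
Minimizing over $N$ proves (b).
\end{proof}

\begin{proposition}\label{prop:cont}
If $h\in C_b(\cP_p(\R^d))$ and $K$ satisfies \ref{K1} or \ref{K2}, then $\Phi$ is uniformly $W_1$-continuous on $K$.
\end{proposition}

\begin{proof}
Fix $\delta\in(0,1)$ and $T$ with $e^{-T}\le\delta$. Put $\Lambda=2\|h\|_\infty+1$, and take $K'$ and $\omega$ from Lemma \ref{lem:uniform} with $L=2e^T(\Lambda+1)$. We shall choose $a>2|\kappa|$ large and then $\eps$ small, in terms of these data only.

Let $\mu_0,\nu_0\in K$ satisfy $W_1(\mu_0,\nu_0)\le\eps^2$. Then $D_\eps(\mu_0,\nu_0)\le\eps$ by \eqref{eq:D}. Take a $\delta$-optimal pair $(\mu_\cdot,u_\cdot)$ from $\mu_0$. Its cost $c(t)=\frac12\int_0^te^{-s}\|u_s\|^2\dd s$ is at most $\Lambda$.

By Lemma \ref{lem:exchange}(b), $\xi(t,\nu)=a\zeta(\mu_t,\nu)$ is a feedback. Lemma \ref{lem:feedback} gives $(\nu_\cdot,\hat u_\cdot)\in\adm_T$ from $\nu_0$ for which $\err_t=\|\hat u_t-\xi(t,\nu_t)\|^2$ has integral at most $\eps$. Let $\hat c(t)$ be its cost, and let $\tau\le T$ be maximal with $\hat c(\tau)\le\Lambda+1$. Lemma \ref{lem:uniform} applies to both pairs on $[0,\tau]$.

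Multiply \eqref{eq:two} by $a$, and use $2\ip{\hat u_t}\xi=\|\hat u_t\|^2+a^2D^2-\err_t$ and Young's inequality. This gives
\[
\frac{\dd}{\dd t}\frac a2D^2+\frac12\|\hat u_t\|^2\le\frac a{a-2|\kappa|}\,\frac12\|u_t\|^2+aR_t+\frac12\err_t.
\]
Multiplying by $e^{-t}$ and integrating, we find for $t\le\tau$ that
\[
\frac a2e^{-t}D(t)^2+\hat c(t)\le c(t)+\frac{2|\kappa|\Lambda}{a-2|\kappa|}+\frac a2\eps^2+a\omega(\eps)+\frac\eps2\le c(t)+\delta,
\]
if $a$ is large and then $\eps$ is small. In particular $\hat c(\tau)<\Lambda+1$, so $\tau=T$. We also get $\hat c(T)\le c(T)+\delta$ and $D^2\le L/a$ on $[0,T]$.

The set $K'$ is relatively compact in $\cP_p(\R^d)$, so $h$ is uniformly $W_p$-continuous on it. By \eqref{eq:D} and uniform integrability, we can therefore choose $a$, and then $\eps$, so that also $|h(\mu_t)-h(\nu_t)|\le\delta$ on $[0,T]$. Continue $\nu_\cdot$ with zero control after $T$. Then
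\[
\Phi(\nu_0)\ge\cA_\infty(\mu_\cdot,u_\cdot)-2\delta-2e^{-T}\|h\|_\infty\ge\Phi(\mu_0)-(3+2\|h\|_\infty)\delta.
\]
Exchanging $\mu_0$ and $\nu_0$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
A $W_p$-convergent sequence in $X$, together with its limit, satisfies \ref{K1} if its second moments are bounded, and \ref{K2} if \eqref{eq:Q} holds. In both cases Proposition \ref{prop:cont} gives $\Phi^*=\Phi_*=\Phi$. The first case includes all $W_2$-convergent sequences, so $\Phi$ is continuous. Now apply Propositions \ref{prop:sub} and \ref{prop:super} with $\Psi=\Phi$.
\end{proof}

\begin{remark}\label{rem:class}
Taking $\nu_0=\mu_0$ in the proof of Proposition \ref{prop:cont} shows that $\Phi$ is already the supremum over finite concatenations of constant controls $\nabla\psi$. If $\mu_0\in\cD(\cE)$, the corresponding curves are $AC^2$ on every $[0,T]$.
\end{remark}

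\appendix
\section{Appendix}

\subsection{Interaction potentials of quadratic growth}\label{app:Q}

\begin{proof}[Proof of Lemma \ref{lem:uniform} in case \ref{K2}]
Semiconvexity, $W\ge0$ and \eqref{eq:Q} imply $|\nabla W(x)|\le C(1+|x|)$. With $\sigma=M_1(\alpha+\beta)$, it follows that
\begin{equation}\label{eq:RQ}
|R|\le C\int|x-y|\,\big(\eps(1+|x|+|y|)+\sigma\big)\dd\theta.
\end{equation}
All constants below are independent of $\eps$.

(a) Fix $\rho\in\cD(\cI)$ and apply \eqref{eq:two} to $(\mu_\cdot,u_\cdot)$ and the constant admissible pair $(\rho,w(\rho))$. Using $|x|\le|y|+|x-y|$ in \eqref{eq:RQ} gives $|R_t|\le CD(1+D+M_1(\mu_t))$. Hence $D'\le C(1+D+\|u_t\|+M_1(\mu_t))$ a.e. We apply Gr\"onwall's lemma and replace $\rho$ by the Dirac mass $\delta_0$, using the Lipschitz property:
\[
D_\eps(\mu_t,\delta_0)\le C\big(D_\eps(\mu_0,\delta_0)+N_t\big),\qquad N_t=1+\int_0^tM_1(\mu_s)\,\dd s.
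\]
For any $\mu$ and $r>0$ we have $\int|x|^2\wedge r^2\,\dd\mu=\inf_\eps\{D_\eps^2(\mu,\delta_0)+\eps r^2\}$, since it is best to discard the mass in $\{|x|>r\}$. Thus
\[
\int|x|^2\wedge r^2\,\dd\mu_t\le C\int|x|^2\wedge r^2\,\dd\mu_0+CN_t^2.
\]
For $q\in\{1,p\}$, multiply by $r^{q-3}$ and integrate over $r\ge\ell$. This gives
\[
\int_{|x|\ge\ell}|x|^q\,\dd\mu_t\le C\int\min\{|x|^q,\ell^{q-2}|x|^2\}\,\dd\mu_0+CN_t^2\ell^{q-2}.
\]
The choice $q=1$, $\ell=N_t$ yields $N_t'=M_1(\mu_t)\le CN_t$, so $N_t$ is uniformly bounded. For $q=p$, the right-hand side then tends to $0$ as $\ell\to\infty$, uniformly in $\mu_0\in K$. This proves (a).

(b) The mean of $|x-y|$ under the normalized product $\alpha\otimes\beta$ is at most $\sigma/\eps$, so this product charges $\{|x-y|\le\sigma/\eps\}$. If $\theta$ charged the complement of this set, we could replace a small piece of $\theta$ by a cheaper piece of $\alpha\otimes\beta$. So $|x-y|\le\sigma/\eps$ holds $\theta$-a.e., and \eqref{eq:RQ} gives
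\[
|R_t|\le C\sigma\big(1+M_1(\mu_t)+M_1(\nu_t)\big).
\]
By (a), this tends to $0$ uniformly as $\eps\to0$.
\end{proof}

\subsection{The counterexample}

\begin{proof}[Proof of Proposition \ref{prop:counter}]
Since $p<2$, there is an even $q\ge4$ with $pq^2/(2q-2)<q-3$. On $\R^3$ let $\Theta(x)=(x_2^q+x_3^q)^{1/q}-x_3$, and take
\[
U(r)=r^2,\qquad V(x)=(\Theta(x)-x_1)_+^q,\qquad W(x)=x_1^q,\qquad h(\mu)=-\int e^{-|x|^2}\dd\mu.
\]
Assumption \ref{ass} holds with $\kappa_V=\kappa_W=\kappa=0$. The three parts of $\cE$ are nonnegative, and $\Phi\le0$. We show that the unrestricted upper relaxation $\overline\Phi$ vanishes identically.

\medskip\noindent\underline{The initial data.} Let
\[
m_n=n^{3-q},\qquad y_n=n^{q/2},\qquad z_n=\big(y_n^q/(qn)\big)^{1/(q-1)},\qquad x^n=(0,y_n,z_n).
\]
Then $y_n=o(z_n)$, and $m_n|x^n|^p\to0$ by the choice of $q$. For $|x-x^n|=o(y_n)$, Taylor expansion gives
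\begin{equation}\label{eq:Theta}
\Theta(x)=(1+o(1))\frac{x_2^q}{qx_3^{q-1}}=(1+o(1))\,n.
\end{equation}
Let $\mu$ have a bounded, compactly supported density, and put $\mu^n=(1-m_n)\mu+m_n\mu(\cdot-x^n)$. Then $\mu^n\to\mu$ in $W_p$.

Let $\rho^n$ be the translate of $\mu^n$ by $(2n,0,0)$. For large $n$, $V$ vanishes on its support by \eqref{eq:Theta}. Its interaction energy is that of $\mu$, and its internal energy is at most that of $\mu$ by convexity. So $\cE(\rho^n)\le\cE(\mu)$.

\medskip\noindent\underline{Escape of the mass.} Let $(\mu^n_t)$ be the uncontrolled flow from $\mu^n$, and fix $t>0$. Since the energy decreases, \eqref{eq:EVI} gives
\[
\tfrac12W_2^2(\mu^n_t,\rho^n)+t\,\cE(\mu^n_t)\le2n^2+t\,\cE(\mu)=O(n^2).
\]
The measure $\rho^n$ has mass $m_n$ within distance $O(n)$ of $x^n$. By Chebyshev's inequality, $\mu^n_t$ has mass at least $m_n/2$ within distance $O(nm_n^{-1/2})=o(y_n)$ of $x^n$. Thus $\mu^n_t(\Theta\ge n/2)\ge m_n/2$ for large $n$.

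The bound on the potential energy gives $\mu^n_t(\Theta\ge n/2,\ x_1\le n/4)=O(n^{2-q})=o(m_n)$. Hence $\mu^n_t(x_1>n/4)\ge m_n/4$ for large $n$. The bound on the interaction energy now gives
\[
\Big(\frac n8\Big)^q\,\frac{m_n}4\,\mu^n_t(x_1\le n/8)\le\cW(\mu^n_t)=O(n^2).
\]
So $\mu^n_t(x_1\le n/8)=O(1/n)$, and $h(\mu^n_t)\to0$. By dominated convergence $\Phi(\mu^n)\to0$, whence $\overline\Phi(\mu)=0$. Such measures $\mu$ are dense and $\overline\Phi\le0$ is upper semicontinuous, so $\overline\Phi\equiv0$.

\medskip\noindent\underline{Zero is not a subsolution.} Take $a=k=1$, $\varphi(r)=r$ and $\rho_0=\rho_1=\rho\in\cD(\cI)$. Then $F=W_2^2(\cdot,\rho)$ and $g^\dagger=2(\cE(\rho)-\cE)+2F$. Every maximizing sequence $(\pi_n)$ for $-F$ converges to $\rho$, so $\limsup_ng^\dagger(\pi_n)\le0$. Consequently
\[
\liminf_n\,(0-g^\dagger-h)(\pi_n)\ge-h(\rho)>0.\qedhere
\]
\end{proof}

The example does not depend on the conventions of Remark \ref{rem:conv}. The potentials are finite, $\kappa_W=0$, the flows start at finite energy, and positive constants in front of $U$ and $W$ play no role.

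\end{document}
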